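# Learning Parametric Families of High-Dimensional Heat Equations: An Elementary Proof of the Generalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Berner, Dablander, and Grohs showed that empirical risk minimization over deep ReLU networks learns a parametric family of $d$-dimensional heat equations without the curse of dimensionality. We give a short, self-contained proof of their theorem. The logarithm of the solution map is a single power series whose coefficients are affine in $\|x\|^2$. Horner's scheme followed by repeated squaring therefore computes the solution map, and one elementary lemma turns this computation into a ReLU network. The statistical part needs only rounding and Markov's inequality. The proof applies to every input distribution and lowers the sample size from $d^2\varepsilon^{-2}$ to $d^2\varepsilon^{-1}$, up to logarithmic factors.

## 1 Introduction

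The heat equations

$$
\frac{\partial u_\gamma}{\partial t}=\frac{\gamma^2}{2}\Delta_x u_\gamma,\qquad u_\gamma(x,0)=e^{-\|x\|^2},\qquad x\in\mathbb R^d,
$$

form a family of Kolmogorov partial differential equations (PDEs) indexed by a diffusion coefficient $\gamma$. Their *parametric solution map* is

$$
\bar u(\gamma,x,t):=u_\gamma(x,t)=(1+2t\gamma^2)^{-d/2}\exp\Big(-\frac{\|x\|^2}{1+2t\gamma^2}\Big), \tag{1}
$$

which we consider on $\mathcal D:=[a,b]\times[v,w]^d\times[0,T]$.

Berner, Dablander, and Grohs [1] proposed to learn such maps by training one neural network on simulated data. Their main guarantee, the Generalization theorem [1, Theorems 4 and A.5], controls the approximation and generalization errors for (1) together. It states that empirical risk minimization (ERM) reaches mean squared error $\varepsilon$ from $(d/\varepsilon)^2\operatorname{polylog}(d/\varepsilon)$ samples, using ReLU networks of polylogarithmic depth, width $\mathcal O(d)$, and bounded parameters. In this work we prove that theorem from first principles.

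### 1.1 PDEs and Deep Learning: Related Work

The learning problem originates with Beck et al. [2]. For a fixed PDE and a fixed time, it was analyzed by Berner, Grohs, and Jentzen [3], and for unbounded initial conditions by Xiao and Wang [4]. Cîmpean et al. [5] treat a fixed heat equation on a space-time region. These works do not give the network bounds above, and we know of no proof of the theorem other than that of [1].

That proof writes $\bar u$ as a product of $d$ factors. Each factor is assembled from networks for squaring, multiplication, $(1+2y)^{-1/2}$, and $e^{-y^2}$, the last two obtained by Chebyshev approximation [6]. A tree of multiplications combines the factors, using the network calculus of [7]. The argument ends with a bias-variance decomposition, the covering numbers of [3], and Hoeffding's inequality. These components are cited, and the propagation of errors through the construction is only indicated.

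The individual devices we use are known.

- The squaring network and its use for multiplication are due to Yarotsky [8], who builds on Telgarsky [9].
- Safran and Shamir [10] emulate arithmetic computations one operation at a time, with a width bound that grows with the number of operations.
- Liang and Srikant [11] approximate a Gaussian of fixed variance by first computing $\|x\|^2$.
- Computing exponentials by scaling and squaring is classical. For networks it appears in Henríquez and Schwab [12, Proposition 3.5] and in Kratsios et al. [13, Corollary A.7], which are the constructions closest to ours.
- Bounding the second moment of the excess squared loss by its mean is the standard route to fast rates [14, 15].

### 1.2 Novel Contribution

Our simplification is to expand $\log\bar u$ instead of factorizing $\bar u$. With $z$ an affine function of $t\gamma^2$, the prefactor in (1) contributes the series of $\log(1-z)$ and the exponent contributes a geometric series. If $P$ is the sum of the first $n$ terms of the combined series, then

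$$
\bar u\approx(1+2^{-n}P)^{2^n},\qquad n\sim\log(d/\varepsilon). \tag{2}
$$

The right-hand side is a composition of $2n+3$ quadratic maps. The factor $2^{-n}$, which is needed for the exponential anyway, also absorbs the dimension and keeps all coefficients and intermediate values bounded. So there is only one kind of building block and one error recursion for the whole network. The table shows what this removes.

| Used in [1] | Used here |
|---|---|
| Chebyshev approximation and two special-function networks | The logarithmic and geometric series |
| $d$ composite subnetworks and a multiplication tree | One average of $d$ squares |
| Network calculus and error estimates for nested subnetworks | One explicit network (Lemma A.1) |
| Bias-variance decomposition, best approximation, and two-sided Hoeffding bound | A deterministic comparison and Markov's inequality |
| Feynman-Kac formula | One Gaussian integral |

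The covering estimate is the only other ingredient. It is essentially the one in [3], and we include its short proof.

## 2 Algorithm

Let $\Lambda=(\Gamma,X,\mathcal T)$ be a random point of $\mathcal D$, and let $N\sim\mathcal N(0,I_d)$ be independent of it. The algorithm of [1] uses

$$
\Lambda\quad\text{(predictor)}\qquad\text{and}\qquad Y:=e^{-\|X+\sqrt{\mathcal T}\,\Gamma N\|^2}\quad\text{(target)}.
$$

The choice of target is justified by the following fact, proved in Theorem A.1 in the appendix.

**Theorem 1 (Learning Problem).** *The regression function of $Y$ on $\Lambda$ is $\bar u$.*

Given i.i.d. copies $(\Lambda_i,Y_i)_{i=1}^s$ of $(\Lambda,Y)$ and a hypothesis space $\mathcal H$ of networks, the ERM problem asks for

$$
\hat\Phi\in\operatorname*{arg\,min}_{\Phi\in\mathcal H}\ \frac1s\sum_{i=1}^s\big(\Phi(\Lambda_i)-Y_i\big)^2. \tag{3}
$$

## 3 Theoretical Guarantees

Formula (2) yields a uniform approximation, see Theorem A.2 in the appendix.

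**Theorem 2 (Approximation).** *A ReLU network of depth $\mathcal O(\log^2(d/\varepsilon))$, width at most $24d$, and parameters bounded by $2$ approximates $\bar u$ within $\varepsilon$ on all of $\mathcal D$.*

Because the approximation is uniform, this network has almost the same empirical risk as $\bar u$ on every sample. It remains to rule out that a network far from $\bar u$ fits the data equally well. The precise statement and its proof are in Theorem A.3.

**Theorem 3 (Generalization).** *Let $s\gtrsim\varepsilon^{-1}\big(d^2\log^5(d/\varepsilon)+\log(1/\rho)\big)$. Then, with probability at least $1-\rho$, every empirical risk minimizer over clipped ReLU networks with a suitable architecture of the above size and bounded parameters satisfies*

$$
\|\hat\Phi-\bar u\|^2_{\mathcal L^2(\mathbb P_\Lambda)}\le\varepsilon.
$$

The distribution $\mathbb P_\Lambda$ is arbitrary. The uniform distribution gives [1, Theorem A.5], and the general case covers the extension mentioned after [1, Theorem 4].

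## 4 Conclusion

The Generalization theorem of [1] follows from one explicit polynomial, a network for multiplication, and a union bound. The argument also gives absolute constants for the width and the parameters, explicit logarithmic exponents, and a better dependence on the accuracy.

## Broader Impact

This work makes an existing guarantee easier to verify and to teach. As in [1], the guarantee concerns minimizers of the empirical risk and does not assert that gradient descent finds them.

## A Appendix

### A.1 Theoretical Results

Fix $a<b$, $v<w$, and $T>0$, and put $R:=\max\{1,|a|,|b|,|v|,|w|,T\}$. Errors and Lipschitz constants refer to the maximum norm, while $\|x\|$ is the Euclidean norm. We twice use the inequality

$$
|e^y-1-y|\le y^2,\qquad |y|\le1. \tag{4}
$$

**Definition A.1 (ReLU Networks).** A ReLU network of *depth* $L$ is a composition of $L$ affine maps with $y\mapsto y_+:=\max\{y,0\}$ applied componentwise between them. Its *parameters* are the entries of the matrices and bias vectors. Its *architecture* $\mathcal A$ is the list of layer dimensions, and its *width* is the largest of these. Let $\operatorname{clip}(y):=\max\{-1,\min\{y,1\}\}$. The space $\mathcal H(\mathcal A,B)$ consists of all functions $\operatorname{clip}\circ\,\Phi$ on $\mathcal D$, where $\Phi$ has architecture $\mathcal A$ and parameters in $[-B,B]$.

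We begin by identifying the regression function.

**Theorem A.1 (Learning Problem).** *Almost surely, $\mathbb E[Y\mid\Lambda]=\bar u(\Lambda)$.*

*Proof.* For $\sigma,\xi\in\mathbb R$ and $\kappa:=1+2\sigma^2$, completing the square gives

$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(\xi+\sigma y)^2-y^2/2}\,dy
=\frac{e^{-\xi^2/\kappa}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-\frac\kappa2(y+2\sigma\xi/\kappa)^2}\,dy
=\kappa^{-1/2}e^{-\xi^2/\kappa}.
$$

Take $\sigma=\sqrt t\,\gamma$ and $\xi=x_i$, and multiply over $i$. The claim follows since $\Lambda,N_1,\dots,N_d$ are independent. ∎

Next, we describe the computations that our networks will carry out.

**Definition A.2 (Quadratic Step).** For $\xi\in\mathbb R^p$ put $\xi_0:=1$. A map $Q\colon\mathbb R^p\to\mathbb R^{p'}$ is a *quadratic step of size $J$* if

1. its components are linear combinations of one common list of at most $J$ products $\xi_i\xi_j$ with $0\le i,j\le p$, and
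2. in each component, the absolute values of the coefficients sum to at most $2$.

**Lemma A.1 (Emulation).** *Let $F=Q_m\circ\dots\circ Q_1$ be a composition of quadratic steps of size $J$. There is a ReLU network $\Psi$ with $2m^2$ hidden layers of at most $6J$ neurons each and parameters bounded by $2$ such that*

$$
\|\Psi(\xi)-F(\xi)\|_\infty\le2^{-m}
$$

*whenever $\xi$ and all intermediate values $Q_i\circ\dots\circ Q_1(\xi)$ have entries in $[-1,1]$.*

*Proof.* **Multiplication.** For $y\in\mathbb R$ let

$$
y_0:=y,\qquad y_{j+1}:=2|y_j|-1,\qquad \tau_k(y):=\sum_{j=0}^{k-1}4^{-j}|y_j|.
$$

Since $y\mapsto y_j$ is $2^j$-Lipschitz, $\tau_k$ is $2$-Lipschitz on $\mathbb R$. Squaring the recursion gives $|y_j|=(y_j^2+\frac13)-\frac14(y_{j+1}^2+\frac13)$, so the sum telescopes:

$$
\tau_k(y)=y^2+\tfrac13-4^{-k}\big(y_k^2+\tfrac13\big).
$$

If $|y|\le1$, then $y_k^2\in[0,1]$. Hence

$$
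\operatorname{mult}(y,y'):=\tau_k\big(\tfrac{y+y'}2\big)-\tau_k\big(\tfrac{y-y'}2\big)
$$

is $4$-Lipschitz on $\mathbb R^2$ and differs from $yy'$ by at most $4^{-k}$ on $[-1,1]^2$.

**Error.** Take $k:=2m$. Obtain $\tilde Q_i$ from $Q_i$ by replacing each product with $\operatorname{mult}$, and set $\Psi:=\tilde Q_m\circ\dots\circ\tilde Q_1$. Each $\tilde Q_i$ is $8$-Lipschitz everywhere and within $2\cdot4^{-k}$ of $Q_i$ on inputs with entries in $[-1,1]$. The error $e_i$ after $i$ steps therefore satisfies $e_0=0$ and $e_i\le8e_{i-1}+2\cdot4^{-k}$. Thus $e_m\le8^m4^{-k}=2^{-m}$.

**Network.** The function $\tau_k$ is computed by $k$ hidden layers, indexed by $j=0,\dots,k-1$, that hold the three nonnegative numbers

$$
(\nu_1,\nu_2,\nu_3)=\big((y_j)_+,\,(-y_j)_+,\,\tau_j(y)\big).
$$

Indeed, $y_{j+1}=2\nu_1+2\nu_2-1$ and $\tau_{j+1}(y)=\nu_3+4^{-j}(\nu_1+\nu_2)$. One step uses at most $2J$ such blocks side by side. Each of its outputs is a linear form in its last hidden layer with coefficients in $[-2,2]$. The arguments $(\xi_i\pm\xi_j)/2$ for the next step are then affine in that layer with parameters in $[-2,2]$. Stacking the steps gives $mk=2m^2$ hidden layers. ∎

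We now apply the lemma to formula (2).

**Theorem A.2 (Approximation).** *There is $c>0$, depending only on $R$, with the following property. For all $d\in\mathbb N$ and $\delta\in(0,1/2)$ there is a ReLU network $\Phi$ of depth at most $c\log^2(d/\delta)$, width at most $24d$, and parameters bounded by $2$ such that $\sup_{\mathcal D}|\Phi-\bar u|\le\delta$.*

*Proof.* Put

$$
K:=1+2R^3,\qquad\theta:=1-\tfrac1K,\qquad M:=dK^2,\qquad n:=\lceil K\log(3M^2/\delta)\rceil.
$$

Since $\frac12\le\theta\le e^{-1/K}$, we have

$$
2^{-n}\le\theta^n\le\frac{\delta}{3M^2},\qquad\text{and in particular}\qquad 2^{-n}M\le1. \tag{5}
$$

**The series.** For $(\gamma,x,t)\in\mathcal D$ let

$$
z:=\theta\Big(1-\frac{t\gamma^2}{R^3}\Big)\in[0,\theta],\qquad r:=\frac{\|x\|^2}{dR^2}\in[0,1].
$$

Then $1+2t\gamma^2=K(1-z)$, so (1) gives

$$
\log\bar u=-\frac d2\log\big(K(1-z)\big)-\frac{dR^2r}{K(1-z)}=\sum_{j=0}^\infty(\alpha_j-\beta r)z^j,
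$$

where $\alpha_0:=-\frac d2\log K$, $\alpha_j:=\frac d{2j}$ for $j\ge1$, and $\beta:=dR^2/K$. Let $P$ be the sum of the terms with $j<n$. From $|\alpha_j|+\beta\le dK$ and $\sum_{j\ge0}\theta^j=K$ we get

$$
|P|\le M\qquad\text{and}\qquad|P-\log\bar u|\le M\theta^n.
$$

Also $P\le\sum_{j\ge0}\alpha_jz^j=-\frac d2\log(1+2t\gamma^2)\le0$, and hence $1+2^{-n}P\in[0,1]$.

The map $y\mapsto y^{2^n}$ is $2^n$-Lipschitz on $[0,1]$, and the exponential is $1$-Lipschitz on $(-\infty,0]$. By (4) and (5),

$$
\begin{aligned}
\big|(1+2^{-n}P)^{2^n}-\bar u\big|
&\le2^n\big|1+2^{-n}P-e^{2^{-n}P}\big|+\big|e^P-\bar u\big|\\
&\le2^{-n}M^2+M\theta^n\le\tfrac23\delta.
\end{aligned} \tag{6}
$$

**The computation.** Starting from $(\gamma',x',t'):=(\gamma,x,t)/R$, apply the following $m=2n+3$ maps in order:

$$
\begin{aligned}
(\gamma',x',t')&\mapsto\big(\gamma'^2,\ t',\ \tfrac1d\|x'\|^2\big),\\
(g,t',r)&\mapsto(\theta-\theta gt',\ r,\ 0),\\
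(z,r,h)&\mapsto\big(z,\ r,\ zh+2^{-n}(\alpha_j-\beta r)\big)&&\text{for }j=n-1,\dots,0,\\
(z,r,h)&\mapsto1+h,\\
y&\mapsto y^2&&n\text{ times}.
\end{aligned}
$$

The first map uses $d+2$ products and the others use at most four. Since $2^{-n}dK\le1$, all are quadratic steps of size $4d$. After the step with index $j$,

$$
h=2^{-n}\sum_{i=j}^{n-1}(\alpha_i-\beta r)z^{i-j},\qquad\text{so}\qquad|h|\le2^{-n}M\le1.
$$

The fourth line thus returns $1+2^{-n}P\in[0,1]$. Hence all intermediate values lie in $[-1,1]$, and the output is $(1+2^{-n}P)^{2^n}$.

Let $\Psi$ be the network from Lemma A.1 and put $\Phi:=\Psi(\cdot/R)$, which only shrinks the weights of the first layer. By (5) and (6), its error is at most $\frac23\delta+2^{-m}\le\delta$. Its width is at most $24d$, and its depth is $2(2n+3)^2+1=\mathcal O(\log^2(d/\delta))$. ∎

For the statistical part, we reduce the hypothesis space to a finite set. This is the usual covering estimate, compare [3, Proposition 2.8].

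**Lemma A.2 (Rounding).** *Let $\mathcal A$ have depth $L$ and width $W$, let $B\ge1$ and $\delta\in(0,1)$, and put $G:=B(W+1)$. There is a set $\mathcal H_0\subseteq\mathcal H(\mathcal A,B)$ with*

$$
\log|\mathcal H_0|\le LW(W+1)\log\big(3BLRG^L/\delta\big)
$$

*such that every element of $\mathcal H(\mathcal A,B)$ is uniformly within $\delta$ of an element of $\mathcal H_0$.*

*Proof.* Round every parameter towards zero to a multiple of $\eta:=\delta/(LRG^L)$. There are at most $LW(W+1)$ parameters, and each now takes at most $3B/\eta$ values.

On $\mathcal D$, the outputs of layer $i$ are bounded by $RG^i$, both before and after rounding. Their change $e_i$ satisfies $e_0=0$ and

$$
e_i\le BWe_{i-1}+\eta(W+1)RG^{i-1}\le Ge_{i-1}+\eta RG^i.
$$

Hence $e_L\le L\eta RG^L=\delta$, and clipping does not increase this difference. ∎

We can now prove the main result.

**Theorem A.3 (Generalization).** *Let $B\ge2$. There is $c\ge1$, depending only on $R$ and $B$, with the following property. For $d\in\mathbb N$ and $\varepsilon\in(0,1/2)$, put $\ell:=\log(d/\varepsilon)$. There is an architecture $\mathcal A$ of depth at most $c\ell^2$ and width at most $24d$ such that, for every distribution of $\Lambda$ on $\mathcal D$, every $\rho\in(0,1)$, and every integer*

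$$
s\ge c\,\varepsilon^{-1}\big(d^2\ell^5+\log(1/\rho)\big), \tag{7}
$$

*every measurable minimizer $\hat\Phi$ in (3) over $\mathcal H(\mathcal A,B)$ satisfies*

$$
\mathbb P\Big[\|\hat\Phi-\bar u\|^2_{\mathcal L^2(\mathbb P_\Lambda)}\le\varepsilon\Big]\ge1-\rho.
$$

*Proof.* Let $\delta:=\varepsilon/40$. Take $\Phi$ from Theorem A.2, let $\mathcal A$ be its architecture, and take $\mathcal H_0$ from Lemma A.2. Here $L=\mathcal O(\ell^2)$, $W\le24d$, and $\log G=\mathcal O(\ell)$, so $\log|\mathcal H_0|=\mathcal O(d^2\ell^5)$. For large enough $c$, condition (7) therefore implies

$$
|\mathcal H_0|\,e^{-s\varepsilon/128}\le\rho. \tag{8}
$$

For measurable $f\colon\mathcal D\to[-1,1]$ define the excess loss

$$
Z_f:=(f(\Lambda)-Y)^2-(\bar u(\Lambda)-Y)^2.
$$

Write $\mathcal E(f)$ for its expectation and $\hat{\mathcal E}(f)$ for its average over the sample. Theorem A.1 gives $\mathcal E(f)=\|f-\bar u\|^2_{\mathcal L^2(\mathbb P_\Lambda)}$. Since $Y\in[0,1]$, any two such functions satisfy

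$$
|Z_f-Z_g|\le4|f(\Lambda)-g(\Lambda)|. \tag{9}
$$

The function $\bar u$ takes values in $[0,1]$, and $Z_{\bar u}=0$. As $\hat\Phi$ minimizes $\hat{\mathcal E}$, it follows for every sample that

$$
\hat{\mathcal E}(\hat\Phi)\le\hat{\mathcal E}(\operatorname{clip}\circ\,\Phi)\le4\delta. \tag{10}
$$

Taking $g=\bar u$ in (9) also gives $|Z_f|\le8$ and $\mathbb E[Z_f^2]\le16\,\mathcal E(f)$. By (4),

$$
\mathbb E\big[e^{-Z_f/32}\big]\le1-\frac{\mathcal E(f)}{32}+\frac{\mathcal E(f)}{64}\le e^{-\mathcal E(f)/64}.
$$

By independence, $\exp\big(\frac s{64}(\mathcal E(f)-2\hat{\mathcal E}(f))\big)$ has expectation at most $1$. Markov's inequality yields

$$
\mathbb P\big[\mathcal E(f)>2\hat{\mathcal E}(f)+\varepsilon/2\big]\le e^{-s\varepsilon/128}.
$$

By (8), with probability at least $1-\rho$ this happens for no $f\in\mathcal H_0$. In that case, choose $f\in\mathcal H_0$ uniformly within $\delta$ of $\hat\Phi$. Then $\hat{\mathcal E}(f)\le8\delta$ by (9) and (10), and so

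$$
\mathcal E(\hat\Phi)\le\mathcal E(f)+4\delta\le2\hat{\mathcal E}(f)+\frac\varepsilon2+4\delta\le20\delta+\frac\varepsilon2=\varepsilon.\qquad∎
$$

Finally, we recover the exact form of [1, Theorem A.5]. That statement takes $\Lambda$ uniform and $\varepsilon,\rho\in(0,1/2)$. It asks for a constant $C$ and a polynomial $q$ such that depth at most $q(\ell)$, width at most $Cd$, parameter bound $C$, and $s\ge(d/\varepsilon)^2q(\ell)\log(1/\rho)$ suffice.

Take $C=B=24$ and $q(y):=2c(1+y)^5$. Then $c\ell^2\le q(\ell)$, and the condition on $s$ implies (7) because $\log(1/\rho)>1/2$. Theorem A.3 gives

$$
\mathbb P\Big[\tfrac1{\operatorname{vol}(\mathcal D)}\|\hat\Phi-\bar u\|^2_{\mathcal L^2(\mathcal D)}\le\varepsilon\Big]\ge1-\rho,
$$

which is the required conclusion.
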